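\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ran}{\operatorname{range}}

\title{How far can the $4/3$ condition of PDHG be enlarged?\\ The case of projection onto the Birkhoff polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Cai, Jiang and Han proved a convergence condition with constant $4/3$ for the preconditioned primal-dual hybrid gradient (PDHG) method, and showed by scalar examples that it is tight. We determine how far it can be enlarged on one of their benchmarks, the projection of a random $n\times n$ matrix onto the Birkhoff polytope. For a primal stepsize $\tau\in[1/n,1/2]$, their condition allows PDHG a dual stepsize of order $(n\tau)^{-1}$. We prove that, with probability tending to one as $n\to\infty$, the true limit has order $(n\tau)^{-1/3}$ for their symmetrized uniform data, and order $(n\tau)^{-1/2}$ for independent uniform entries. Below a constant multiple of this value, PDHG converges from every starting point. Above another constant multiple, it has an orbit of period two. For $\tau=1/2$, an enlarged dual stepsize gives an asymptotic linear rate that is independent of $n$. No such enlargement is possible for their preconditioned method, the enhanced balanced augmented Lagrangian method. For every even $n$, every data matrix and a small regularization parameter, it diverges exponentially from an open set of starting points once its dual stepsize is $90$ times the certified bound.
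\end{abstract}

\section{Introduction}
Given $C\in\R^{n\times n}$, we study the projection problem
\begin{equation}\label{P}\tag{P}
\min_{X\in\R^{n\times n}}\ \tfrac12\|X-C\|^2\quad\text{s.t.}\quad KX=b,\quad X\ge0 .
\end{equation}
Here $KX\in\R^{2n}$ lists the row sums and the column sums of $X$, and $b\in\R^{2n}$ is the all-one vector. The feasible set is the Birkhoff polytope $\mathcal B_n$, and $\|K\|^2=2n$. With the primal proximal matrix $M_1=\tau^{-1}I$, the preconditioned primal-dual hybrid gradient method (PrePDHG) of \cite{PC} takes the following form.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{PrePDHG for \eqref{P}.} Fix $\tau>0$ and $M_2\succ0$, and iterate
\begin{equation}\label{alg}
\begin{aligned}
X^{k+1}&=(1+\tau)^{-1}\big(X^k+\tau C-\tau K^\T y^k\big)_+,\\
y^{k+1}&=y^k+M_2^{-1}\big(K(2X^{k+1}-X^k)-b\big).
\end{aligned}
\end{equation}
\end{minipage}}
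\medskip

\noindent The choice $M_2=\sigma^{-1}I$ gives PDHG \cite{CP}, with dual stepsize $\sigma$. The choice $M_2=\gamma\tau(KK^\T+\vartheta I)$ with a small $\vartheta>0$ gives the enhanced balanced augmented Lagrangian method (eBALM) of \cite{MCJH}, which extends \cite{HY} and has dual stepsize $\gamma^{-1}$.

Chambolle and Pock \cite{CP} proved that PDHG converges when $\tau\sigma\|K\|^2<1$. The constant was raised to $4/3$ by He et al.\ \cite{HMXY} for linear constraints, and by Li and Yan \cite{LY} and Jiang et al.\ \cite{JZH} in general. Ma, Cai, Jiang and Han \cite{MCJH} covered arbitrary preconditioners and took the strong convexity of the objective into account. For \eqref{alg}, their condition is
\begin{equation}\label{cond}
\|M_2^{-1/2}K\|^2<\frac43\Big(\frac1\tau+\frac12\Big).
\end{equation}
For PDHG it says $\sigma<(2+\tau)/(3n\tau)$, and for eBALM it allows $\gamma^{-1}\le\frac43(1+\tau/2)$. Two scalar examples in \cite{MCJH} show that neither $4/3$ nor $1/2$ can be increased over the class of all convex problems. Later work treats other extrapolation parameters \cite{BUG,U} and local rates up to $4/3$ \cite{J}, again with stepsizes tied to $\|K\|$. The complexity results for restarted PDHG on optimal transport \cite{LuY} and on random linear programs \cite{X} also use such stepsizes.

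There is evidence that this restriction is conservative for transport constraints. He et al.\ \cite{HMXY} proposed much larger stepsizes for the assignment problem as a heuristic, and larger stepsizes than the theory allows were found to be stable for dual gradient methods in quadratically regularized transport \cite{GNR}. The experiments on \eqref{P} in \cite[Section 5.2]{MCJH} stop at the boundary of \eqref{cond}, where both methods are faster than with the classical stepsizes. We therefore ask: \emph{on these instances, how far can the stepsizes be enlarged before global convergence is lost?}

Let $U\in\R^{n\times n}$ have independent entries, uniform on $[0,1]$. We consider two models, indexed by a tail exponent $\alpha$:
\begin{equation}\label{model}
C=U\quad(\alpha=1),\qquad\qquad C=(U+U^\T)/2\quad(\alpha=2).
\end{equation}
The second is the model used in \cite{MCJH}. Our results are as follows. The first three hold with probability tending to one as $n\to\infty$.

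First, let $\tau=\tau_n\in[1/n,1/2]$ be deterministic and put
\begin{equation}\label{delta}
\delta=(n\tau)^{-1/(1+\alpha)} .
\end{equation}
PDHG converges from every starting point whenever $\sigma\le c_0\delta$, where $c_0>0$ is an absolute constant (Theorem \ref{thm:global}). Thus $\tau\sigma\|K\|^2$ may be of order $(n\tau)^{\alpha/(1+\alpha)}$. For the model and the scaling $\tau\asymp n^{-1/2}$ of \cite{MCJH}, this is of order $n^{1/3}$.

Second, this order is optimal. For every $\sigma\ge24\delta$, PDHG has an orbit of period two on which $\|KX^k-b\|\ge\|b\|/\sqrt2$ (Theorem \ref{thm:cycle}). When $\tau$ is small, these orbits appear while the solution is still locally attracting, so the limit cannot be found by linearization.

Third, the enlargement changes the local rate (Theorem \ref{thm:rate}). For every $\tau>0$ and every $M_2$ satisfying \eqref{cond}, there are starting points arbitrarily near a solution from which halving the dual error takes $\Omega(n^{\alpha/(2+2\alpha)})$ iterations. PDHG with $\tau=1/2$ and a suitable $\sigma\asymp\delta$ converges globally, with an asymptotic linear rate independent of $n$.

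Fourth, eBALM has no such room. For even $n$, any $C$, any $\tau>0$ and $\vartheta\le1/10$, it diverges exponentially from an open set of starting points whenever $\gamma^{-1}\ge60(1+\tau)$ (Theorem \ref{thm:ebalm}). So the method that performs best on \eqref{P} in \cite{MCJH} is within a constant factor of its stepsize limit, whereas plain PDHG is a power of $n$ away from its own.

Section \ref{S2} describes the solution of a random instance. Section \ref{S3} contains the convergence theorem for PDHG, its tightness and the rates. Section \ref{S4} treats eBALM, and Section \ref{S5} concludes.

\section{Notations and Preliminaries}\label{S2}
For vectors and for $n\times n$ matrices, $\|\cdot\|$ is the Euclidean (Frobenius) norm and $\|\cdot\|_\infty$ is the largest absolute entry. The spectral norm of an $n\times n$ matrix is $\|\cdot\|_{\rm op}$. The norms of $K$ and $M_2^{-1/2}K$ are operator norms, and $\|v\|_M^2=\ip{v}{Mv}$. We write $\e\in\R^n$ for the all-one vector. The symbols $\lesssim$ and $\asymp$ hide absolute constants. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$, and in such statements $n$ is taken large.

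We have $(K^\T(u,v))_{ij}=u_i+v_j$. The matrix $KK^\T$ has eigenvalue $2n$ on $b$, eigenvalue $0$ on $(\e,-\e)$, and eigenvalue $n$ on the orthogonal complement of these vectors. In particular, $b\in\ran K=(\e,-\e)^\perp$.

It is convenient to change variables. Put
\[
A=\e\e^\T-C,\quad z^k=\tfrac12b-y^k,\quad P^k=K^\T z^k-A,\quad N=M_2^{-1},\quad \kappa=1+\frac1\tau,\quad\theta=\frac1{1+\tau}.
\]
Then \eqref{alg} becomes
\begin{equation}\label{it}
X^{k+1}=(\theta X^k+P^k/\kappa)_+,\qquad z^{k+1}=z^k+N\big(b-K(2X^{k+1}-X^k)\big).
\end{equation}
The first equation is equivalent to
\begin{equation}\label{slack}
S^{k+1}:=X^{k+1}+\frac{X^{k+1}-X^k}{\tau}-P^k\ge0,\qquad X^{k+1}\ge0,\qquad\ip{S^{k+1}}{X^{k+1}}=0 .
\end{equation}
A pair $(X^\star,z^\star)$ is a saddle point if and only if $X^\star=(K^\T z^\star-A)_+$ and $KX^\star=b$. We then set $S^\star=(A-K^\T z^\star)_+$.

Under \eqref{model}, the entries of $A$ lie in $(0,1)$ almost surely. The off-diagonal entries have a common distribution function $F$, which satisfies
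\begin{equation}\label{F}
F(x)=\alpha x^\alpha\quad(0\le x\le\tfrac12),\qquad \min\{x,1\}^\alpha\le F(x)\le2x^\alpha\quad(x\ge0).
\end{equation}
Let $H(x)$ be the $0$--$1$ matrix that marks the entries with $A_{ij}\le x$. We also regard it as a set of entries.

\begin{lemma}\label{lem:conc}
Let $x=x_n$ be deterministic with $d:=nF(x)\ge n^{1/4}$. W.h.p., all row and column sums of $H(x)$ are $(1+o(1))d$, and $\|H(x)-F(x)\e\e^\T\|_{\rm op}\lesssim\sqrt{d\log n}$.
\end{lemma}
\begin{proof}
The diagonal changes each of these quantities by at most one. The entries within a row or a column are independent, so the first claim follows from Chernoff's inequality and a union bound. For the second, we use the matrix Bernstein inequality \cite[Theorem 1.6]{Tr}: for independent centered $n\times n$ matrices $Z_l$ with $\|Z_l\|_{\rm op}\le1$,
\[
\mathbb P\Big(\Big\|\sum_l Z_l\Big\|_{\rm op}\ge r\Big)\le2n\exp\Big(\frac{-r^2/2}{v+r/3}\Big),
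\]
where $v=\max\{\|\sum_l\E Z_lZ_l^\T\|_{\rm op},\|\sum_l\E Z_l^\T Z_l\|_{\rm op}\}$. Take one summand for each pair $\{(i,j),(j,i)\}$ with $i\neq j$. Then $v\le d$.
\end{proof}

The next lemma shows that the optimal dual vector is almost constant. The case $\mu=1$ is \eqref{P}. Larger $\mu$ will be used to construct cycles.

\begin{lemma}\label{lem:pot}
Let $\mu=\mu_n\in[1,n/50]$ be deterministic, and put $t_\mu=\big(\frac{(1+\alpha)\mu}{\alpha n}\big)^{1/(1+\alpha)}$. W.h.p., there is $z\in\R^{2n}$ such that
\[
K(K^\T z-A)_+=\mu b,\qquad\|z-\tfrac12t_\mu b\|_\infty\le t_\mu/8 .
\]
\end{lemma}
\begin{proof}
In this proof write $t=t_\mu<1/3$, $H=H(t)$ and $d=nF(t)=(1+\alpha)\mu/t\ge n^{1/3}$. Let $\widehat H=\left(\begin{smallmatrix}0&H\\H^\T&0\end{smallmatrix}\right)$, let $\mathsf D$ be the diagonal matrix of its row sums, and put $\mathsf P=\mathsf D^{-1}\widehat H$ and $\mathsf L=\mathsf D(I+\mathsf P)$.

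We first construct a linear right inverse $\mathsf L^+$ of $\mathsf L$ on $\ran K$ with
\begin{equation}\label{Linv}
\|\mathsf L^+g\|_\infty\lesssim\|g\|_\infty/d .
\end{equation}
The stochastic matrix $\mathsf P$ is self-adjoint in the $\mathsf D$-inner product. It has eigenvalue $1$ on $b$ and eigenvalue $-1$ on $(\e,-\e)$. By Lemma \ref{lem:conc}, $\widehat H$ is within $O(\sqrt{d\log n})$ of a matrix of rank two, so all other eigenvalues of $\mathsf P$ have modulus at most $n^{-1/7}$. For $g\in\ran K$, write $\mathsf D^{-1}g=\bar gb+g'$ with $g'$ $\mathsf D$-orthogonal to both eigenvectors. Then $|\bar g|+\|g'\|_\infty\lesssim\|g\|_\infty/d$. Set $\mathsf L^+g=\frac12\bar gb+\sum_{l\ge0}(-\mathsf P)^lg'$. Since $\|\mathsf P^lg'\|_\infty\le\min\{1,2n^{1/2-l/7}\}\|g'\|_\infty$, we obtain \eqref{Linv}.

Now fix $\eta\in(0,1/8]$ and let $z=\frac12tb+w$ with $\|w\|_\infty\le\eta t$. Expanding the positive part gives
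\[
K(K^\T z-A)_+=\mu b+g_0+\mathsf Lw+g_1(w),\qquad g_0=K(t\e\e^\T-A)_+-\mu b,
\]
where $g_0,g_1(w)\in\ran K$ and $g_1$ is continuous. The variables $(t-A_{ij})_+$ lie in $[0,t]$ and have mean $\mu/n$ for $i\ne j$. As $\mu/t\ge n^{1/3}/3$, Chernoff's inequality gives $\|g_0\|_\infty=o(\mu)$ w.h.p.

Only entries with $|A_{ij}-t|<2\eta t$ contribute to $g_1(w)$, and each contributes at most $2\eta t$. By Lemma \ref{lem:conc} at the levels $(1\pm2\eta)t$, every row and column has at most $9\eta d$ such entries. Hence $\|g_1(w)\|_\infty\lesssim\eta^2\mu$, and
\[
\|\mathsf L^+(g_0+g_1(w))\|_\infty\lesssim(o(1)+\eta^2)t .
\]
If $\eta$ is a small absolute constant, the map $w\mapsto-\mathsf L^+(g_0+g_1(w))$ sends the cube $\|w\|_\infty\le\eta t$ into itself. Brouwer's theorem gives a fixed point, and the corresponding $z$ has the required properties.
\end{proof}

From now on $t:=t_1\asymp n^{-1/(1+\alpha)}$. For random data, $(X^\star,z^\star)$ denotes the saddle point given by Lemma \ref{lem:pot} with $\mu=1$. It satisfies
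\begin{equation}\label{star}
\tfrac34t\le(K^\T z^\star)_{ij}\le\tfrac54t\qquad\text{for all }i,j .
\end{equation}

\section{PDHG with Enlarged Stepsizes and its Convergence}\label{S3}
The proof starts from an energy identity that holds for all stepsizes and has one unfavourable term. Bounding this term through $\|K\|$ would lead back to a condition like \eqref{cond}. Instead, we show that every trajectory eventually enters a region in which the term is much smaller.

\subsection{An Energy Identity}
Put $E^k=X^k-X^\star$, $\Delta^k=X^{k+1}-X^k$ and $\lambda^k=z^k-z^\star+NKE^k$, and define
\begin{align*}
V_k&=\|\lambda^k\|_{M_2}^2+\kappa\|E^k\|^2+\ip{S^\star}{X^k},\\
W_k&=\|E^k\|^2+\|E^{k+1}\|^2+\tau^{-1}\|\Delta^k\|^2+\ip{S^\star}{X^k+X^{k+1}}+2\ip{S^{k+1}}{X^\star}.
\end{align*}
All summands are nonnegative when $X^k\ge0$, and so for all $k\ge1$. The following lemma is the usual contraction computation for PDHG (compare \cite{HMXY,J}), with the complementarity terms retained.

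\begin{lemma}\label{lem:energy}
For all $\tau>0$, all $M_2\succ0$ and any saddle point,
\[
V_k-V_{k+1}=W_k+\|KE^k\|_N^2-\|K\Delta^k\|_N^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{it} and \eqref{slack}, we have $\lambda^{k+1}=\lambda^k-NKE^{k+1}$ and
\begin{equation}\label{err}
K^\T(z^k-z^\star)=E^{k+1}+\Delta^k/\tau-S^{k+1}+S^\star .
\end{equation}
Take the inner product of \eqref{err} with $2E^{k+1}$. The left side gives
\[
\|\lambda^k\|_{M_2}^2-\|\lambda^{k+1}\|_{M_2}^2+\|K\Delta^k\|_N^2-\|KE^k\|_N^2 .
\]
By complementarity, the right side gives
\[
2\|E^{k+1}\|^2+\tau^{-1}\big(\|E^{k+1}\|^2-\|E^k\|^2+\|\Delta^k\|^2\big)+2\ip{S^{k+1}}{X^\star}+2\ip{S^\star}{X^{k+1}} .
\]
Equating the two expressions and rearranging proves the identity.
\end{proof}

For random data, $W_k$ also controls the dual error, however large that error is. Let $\psi(x)=\min\{x^2,t|x|\}$. To pass from a spectral bound to $\psi$, we use the device of Matou\v sek \cite{M}.

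\begin{lemma}\label{lem:dual}
W.h.p., the following holds for all $\tau$, all $M_2$ and every iterate with $X^k\ge0$. There is $g\in\R$ such that $(\hat u,\hat v):=z^k-z^\star+g(\e,-\e)$ satisfies
\[
\sum_i\psi(\hat u_i)+\sum_j\psi(\hat v_j)\le32\,t\kappa W_k .
\]
\end{lemma}
\begin{proof}
Let $H=H(t/2)$. On $H$ we have $X^\star_{ij}\ge t/4$ and $S^\star_{ij}=0$, by \eqref{star}. The function $\sqrt\psi$ is subadditive. Hence \eqref{err} and the Cauchy--Schwarz inequality give, for $(i,j)\in H$ and any $g$,
\[
\psi(\hat u_i+\hat v_j)\le2\kappa\big((E^{k+1}_{ij})^2+(\Delta^k_{ij})^2/\tau\big)+8X^\star_{ij}S^{k+1}_{ij}.
\]
So $\sum_H\psi(\hat u_i+\hat v_j)\le4\kappa W_k$.

Put $\varphi(x)=\operatorname{sign}(x)\sqrt{\psi(x)}$. Then $|\varphi(x)+\varphi(x')|\le2\sqrt{\psi(x+x')}$. By continuity we can choose $g$ with $\sum_j\varphi(\hat v_j)=0$. Expand the square below and apply Lemma \ref{lem:conc} with $d=nF(t/2)\ge3/(4t)$. The matrix $\e\e^\T$ contributes nothing to the cross term, so
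\[
16\kappa W_k\ge\sum_H\big(\varphi(\hat u_i)+\varphi(\hat v_j)\big)^2\ge\frac1{2t}\Big(\sum_i\psi(\hat u_i)+\sum_j\psi(\hat v_j)\Big).\qedhere
\]
\end{proof}

Applied to a trajectory that rests at a saddle point, the lemma shows that the set of dual solutions is $\mathcal Z^\star=z^\star+\R(\e,-\e)$.

\subsection{Eventual Bounds on the Iterates}
The next lemma is deterministic and puts no upper bound on $\sigma$. Its idea is that the force on an entry can rise only slowly, because row sums are nonnegative. While a row is overfull, the force falls at least as fast as it could have risen.

\begin{lemma}\label{lem:absorb}
Let $C$ be arbitrary, $0<\tau\le1/2$ and $\sigma>0$. Every PDHG trajectory satisfies, for all sufficiently large $k$,
\[
\sum_j\big(X^k_{ij}-15\sigma/\kappa\big)_+\le16\qquad\text{for all }i .
\]
The same bound holds for the columns.
\end{lemma}
\begin{proof}
Fix a row $i$, and let $r^k$ be its sum in $X^k$. For an entry $(i,j)$, put
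\[
s^k=(K^\T KX^k)_{ij},\qquad\xi^k=\kappa X^k_{ij}/\sigma,\qquad\omega^k=P^k_{ij}/\sigma+s^k .
\]
Let $k\ge1$, so that $s^k\ge r^k\ge0$. From \eqref{it} we get $\omega^k=\omega^{k-1}+2-s^k$, and hence $P^k_{ij}/\sigma=2\omega^k-\omega^{k-1}-2\le\omega^k$. Therefore
\begin{equation}\label{scalar}
\omega^k\le\omega^{k-1}+2-r^k,\qquad\theta\xi^k+2\omega^k-\omega^{k-1}-2\le\xi^{k+1}\le\theta\xi^k+(\omega^k)_+ .
\end{equation}

Let $\Phi(\omega)=\sum_{l\ge0}\theta^l(\omega-2l-2)_+$, so that $\Phi(\omega)=(\omega-2)_++\theta\Phi(\omega-2)$. We show by induction that
\begin{equation}\label{lowxi}
\xi^{k+1}\ge\Phi(\omega^k)-2-\theta^k\Phi(\omega^0)\qquad(k\ge0).
\end{equation}
If $k=0$ or $\omega^k\le4$, the right side is nonpositive. Otherwise, put $\omega=\omega^k>4$ and $\omega'=\omega^{k-1}\ge\omega-2$. Then
\[
\theta\Phi(\omega')-\omega'\ge\theta\Phi(\omega-2)-\omega .
\]
For $\omega'\le\omega$, this holds because $\Phi$ is nondecreasing. It extends to $\omega'>\omega$ because $\theta\Phi$ has slope at least $\theta(1+\theta)\ge10/9$ on $(4,\infty)$. Combining it with \eqref{scalar} and the induction hypothesis gives
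\[
\xi^{k+1}\ge\theta\Phi(\omega-2)+\omega-2-2\theta-\theta^k\Phi(\omega^0),
\]
which implies \eqref{lowxi}.

Next, $r^k\le4$ for infinitely many $k$. If not, \eqref{scalar} would give $\omega^k\to-\infty$ and then $\xi^k\to0$ for every entry of the row, so that $r^k\to0$, a contradiction.

For large $k$, let $k_0\le k$ be the last index with $r^{k_0}\le4$, and put $\bar\omega=\omega^{k_0-1}$. Since $k_0\to\infty$ with $k$, \eqref{lowxi} eventually gives $\Phi(\bar\omega)\le\xi^{k_0}+3$. By \eqref{scalar}, $\omega^{k_0+l}\le\bar\omega+2-2l$ for $0\le l\le k-k_0$. Iterating the upper bound in \eqref{scalar} and using the rearrangement inequality, we get
\begin{align*}
\xi^k&\le\xi^{k_0}+\sum_{l=0}^{k-k_0-1}\theta^{k-k_0-1-l}(\bar\omega+2-2l)_+\le\xi^{k_0}+\sum_{l\ge0}\theta^l(\bar\omega+2-2l)_+\\
&\le\xi^{k_0}+(\bar\omega+2)_++(\bar\omega)_++\Phi(\bar\omega)\le\xi^{k_0}+3\Phi(\bar\omega)+6\le4\xi^{k_0}+15 .
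\end{align*}
Thus $X^k_{ij}\le4X^{k_0}_{ij}+15\sigma/\kappa$. The index $k_0$ does not depend on $j$, so summing over $j$ proves the bound. Columns are treated in the same way.
\end{proof}

A row sum can still be large if many entries of $P^k$ in that row are close to zero. The next lemma shows that, for random data, this forces a large dual error. It is uniform over the dual vector, so it applies to iterates that depend on the data. For $\tau\in[1/n,1/2]$ and $\delta$ as in \eqref{delta}, we put $D=n\delta^\alpha$ and record that
\begin{equation}\label{scales}
t\le\delta\le1,\qquad D=\frac1{\tau\delta}\ge n^{1/3},\qquad\frac1\tau\le\kappa\le\frac3{2\tau}.
\end{equation}

\begin{lemma}\label{lem:heavy}
Let $\tau=\tau_n\in[1/n,1/2]$ be deterministic. There is an absolute constant $\Gamma_1\ge1$ such that the following holds w.h.p. Let $u,v\in\R^n$ satisfy
\begin{equation}\label{few}
\#\{j:u_i+v_j-A_{ij}\ge16\delta\}\le24D\qquad\text{for all }i,
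\end{equation}
and put $L_i=\#\{j:u_i+v_j-A_{ij}\ge-15\delta\}$. Then
\[
\sum_{i:\,L_i>\Gamma_1D}L_i^2\ \lesssim\ \frac D{\delta^2}\sum_{j:\,|v_j|\ge\delta}|v_j| .
\]
The same holds with rows and columns exchanged.
\end{lemma}
\begin{proof}
\emph{Step 1: a uniform counting bound.} Let $s$ range over the scales $2^l\delta\le1$, $l\ge0$. For $\ell\in\mathbb Z^n$, put $\Lambda_s(\ell)=\sum_{j:\,\ell_j\ne0}\log(4\ell_j^2/s^\alpha)$. Then
\[
\sum_{\ell\in\mathbb Z^n}\exp(-\Lambda_s(\ell))=\Big(1+\frac{\pi^2}{12}s^\alpha\Big)^n\le\exp(ns^\alpha).
\]
For a nonempty set $I$ of rows and $h\in\mathbb Z^I$, put
\[
Z(h)=\#\{(i,j):i\in I,\ j\ne i,\ A_{ij}\le s(h_i+\ell_j)\}.
\]
Grouping $(i,j)$ with $(j,i)$ writes $Z(h)$ as a sum of independent variables with values in $[0,2]$. By Chernoff's inequality, with probability at least $1-2\exp(-x)$,
\begin{equation}\label{chern}
Z(h)\le2\E Z(h)+2x,\qquad\E Z(h)\le2Z(h)+4x .
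\end{equation}
As $h_i$ runs through $\mathbb Z$, the vector $(s(h_i+\ell_j))_j$, truncated to $[0,1]$, takes at most $n(1/s+1)+1\le n^3$ values. So for given $s$ and $\ell$, there are at most $n^{4m}$ different variables $Z(h)$ with $|I|=m$. Take
\[
x=6|I|\log n+ns^\alpha+\Lambda_s(\ell).
\]
A union bound shows that w.h.p.\ \eqref{chern} holds for all $s,\ell,I,h$ at once. By \eqref{scales}, $x\le2|I|ns^\alpha+\Lambda_s(\ell)$.

\emph{Step 2: one scale.} Given $u$, $v$ and $s$, obtain $h_i$ and $\ell_j$ by rounding $u_i/s$ and $v_j/s$ toward zero, and write $\Lambda_s=\Lambda_s(\ell)$. Since $|u_i+v_j-s(h_i+\ell_j)|\le2s$, we have
\[
\sum_{i\in I}L_i\le|I|+Z(h+17),\qquad Z(h-18)\le24D|I| .
\]
By \eqref{F}, $F(a+35s)\lesssim F(a)+s^\alpha$ for all $a\in\R$. Hence $\E Z(h+17)\lesssim\E Z(h-18)+|I|ns^\alpha$ for all fixed $h$ and $\ell$. Using both parts of \eqref{chern}, we find an absolute constant $\Gamma\ge1$ with
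\[
\sum_{i\in I}L_i\le\Gamma\big(|I|ns^\alpha+\Lambda_s\big)\qquad\text{for every }I .
\]
For $I_s=\{i:L_i>2\Gamma ns^\alpha\}$, this gives $\sum_{i\in I_s}L_i\le2\Gamma\Lambda_s$.

\emph{Step 3: summing over scales.} Put $\Gamma_1=2\Gamma$. If $L_i>\Gamma_1D$, there is a largest $s=2^l\delta$ with $L_i>2\Gamma ns^\alpha$. This $s$ is at most one because $L_i\le n$, and $L_i\le8\Gamma ns^\alpha$. Since $\alpha\le2$,
\[
\sum_{i:\,L_i>\Gamma_1D}L_i^2\lesssim\sum_sns^\alpha\Lambda_s\le\frac D{\delta^2}\sum_ss^2\Lambda_s .
\]
An index $j$ contributes to $\Lambda_s$ only if $|v_j|\ge s$, and it then contributes at most $2\log(2|v_j|/s^2)\le2\sqrt{2|v_j|}/s$. Consequently,
\[
\sum_ss^2\Lambda_s\lesssim\sum_{j:\,|v_j|\ge\delta}\sqrt{|v_j|}\,\min\{|v_j|,1\}\le\sum_{j:\,|v_j|\ge\delta}|v_j| .
\]
The statement for columns follows because $A^\T$ and $A$ have the same law.
\end{proof}

\subsection{Global Convergence}
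\begin{theorem}\label{thm:global}
There is an absolute constant $c_0>0$ with the following property. Let $C$ follow \eqref{model}, and let $\tau=\tau_n\in[1/n,1/2]$ be deterministic. W.h.p., for every $\sigma$ with
\begin{equation}\label{new}
0<\sigma\le c_0(n\tau)^{-1/(1+\alpha)}
\end{equation}
and every starting point, PDHG converges to a saddle point of \eqref{P}.
\end{theorem}
\begin{proof}
Assume $\sigma\le\delta$, and let $k$ be so large that the bounds of Lemma \ref{lem:absorb} hold from index $k-1\ge1$ onward. Put $R=32+15\Gamma_1$. Let $\Omega_k$ be the sum of the squares of those components of $KX^k$ that exceed $R$.

First, we show that
\begin{equation}\label{Omega}
\Omega_{k+1}\lesssim W_k/\delta .
\end{equation}
Put $B=15\delta/\kappa\le15/D$. By Lemma \ref{lem:absorb}, each row of $(X^k-B)_+$ and of $(X^{k+1}-B)_+$ has sum at most $16$. Since $X^{k+1}\ge P^k/\kappa$, a row has at most $16\kappa/\delta\le24D$ entries with $P^k_{ij}\ge16\delta$. Take $\hat u,\hat v$ from Lemma \ref{lem:dual}, and set
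\[
u_i=\hat u_i+z^\star_i+t/2,\qquad v_j=\hat v_j+z^\star_{n+j}-t/2 .
\]
Then $P^k_{ij}=u_i+v_j-A_{ij}$, so \eqref{few} holds. Moreover, $|v_j-\hat v_j|\le t/8$. Hence $|v_j|\ge\delta$ implies $\psi(\hat v_j)\ge t|v_j|/2$, and Lemma \ref{lem:dual} gives
\[
\sum_{j:\,|v_j|\ge\delta}|v_j|\le64\kappa W_k .
\]
If $P^k_{ij}<-15\delta$, then $X^{k+1}_{ij}\le(X^k_{ij}-B)_+$. For the other $L_i$ entries of row $i$, we use $X^{k+1}_{ij}\le(X^{k+1}_{ij}-B)_++B$. The row sums $r_i$ of $X^{k+1}$ therefore satisfy $r_i\le32+15L_i/D$. In particular, $r_i>R$ forces $L_i>\Gamma_1D$ and $r_i\le47L_i/D$. By Lemma \ref{lem:heavy} and \eqref{scales},
\[
\sum_{i:\,r_i>R}r_i^2\lesssim\frac{\kappa W_k}{D\delta^2}\lesssim\frac{W_k}\delta .
\]
The same argument for columns completes the proof of \eqref{Omega}. It applies to $k-1$ as well.

Second, we bound $K\Delta^k$. By Lemma \ref{lem:conc}, $H(3\delta)$ has $O(D)$ entries in each row and column. Outside $H(3\delta)$ we have $S^\star_{ij}\ge\delta$, by \eqref{star}. Let $m_i^k$ be the sum of the entries of row $i$ of $X^k$ that lie outside $H(3\delta)$. Then
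\[
\Big(\sum_j\Delta^k_{ij}\Big)^2\lesssim D\sum_j(\Delta^k_{ij})^2+(m_i^k)^2+(m_i^{k+1})^2 .
\]
If row $i$ of $X^k$ has sum at most $R$, then $(m_i^k)^2\le R\delta^{-1}\sum_jS^\star_{ij}X^k_{ij}$. Otherwise, $(m_i^k)^2$ is bounded by the corresponding term of $\Omega_k$. Summing over rows and columns, and using \eqref{scales} and \eqref{Omega}, we obtain
\[
\|K\Delta^k\|^2\lesssim D\|\Delta^k\|^2+\frac{\ip{S^\star}{X^k+X^{k+1}}}{\delta}+\Omega_k+\Omega_{k+1}\lesssim\frac{W_k+W_{k-1}}\delta .
\]

Finally, let $\Gamma_2\ge1$ be an absolute constant with $\|K\Delta^k\|^2\le\Gamma_2(W_k+W_{k-1})/\delta$, and take $c_0=1/(4\Gamma_2)$. Lemma \ref{lem:energy} with $N=\sigma I$ gives, for all large $k$,
\[
V_{k+1}+\tfrac14W_k\le V_k+\tfrac14W_{k-1}-\tfrac12W_k .
\]
Thus $\sum_kW_k<\infty$. It follows that $X^k\to X^\star$ and, by Lemma \ref{lem:dual}, that $K^\T z^k\to K^\T z^\star$. The vectors $z^k-z^0$ lie in $\ran K$, on which $K^\T$ is injective. Hence $z^k$ converges to a point of $\mathcal Z^\star$.
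\end{proof}

\subsection{Tightness of Condition \eqref{new}}
We obtain cycles by minimizing a function of two consecutive iterates. Variational descriptions of orbits of period two are known for gradient methods; see \cite{R} for the heavy ball method. Here the constraints make the domain compact, so one trial point suffices.

\begin{lemma}\label{lem:cycle}
Let $A\ge0$, $\tau>0$ and $M_2\succ0$, and put $m=\min_{Z\in\mathcal B_n}\{\ip AZ+\kappa\|Z\|^2\}$. If $\|b\|_N^2\ge8m/3$, then PrePDHG has an orbit of period two on which $\|KX^k-b\|_N^2\ge\frac12\|b\|_N^2$.
\end{lemma}
\begin{proof}
On the compact polytope $\{(X,Y):X,Y\ge0,\ K(X+Y)=2b\}$, consider
\[
Q(X,Y)=\ip A{X+Y}+\frac{\|X\|^2+\|Y\|^2}2+\frac{\|X-Y\|^2}{2\tau}-\frac38\|K(X-Y)\|_N^2 .
\]
If $Z$ attains $m$, then $Q(2Z,0)=2m-\frac32\|b\|_N^2\le-\frac34\|b\|_N^2$. The first three terms of $Q$ are nonnegative, so a minimizer $(X,Y)$ satisfies $\|K(X-Y)\|_N^2\ge2\|b\|_N^2$. Since $KX-b=b-KY=\frac12K(X-Y)$, both matrices have the stated residual. In particular, $X\ne Y$.

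The constraints are linear, so the KKT conditions hold at $(X,Y)$ with a multiplier $\bar z$ for the equality constraint. Put
\[
z_Y=\bar z+\tfrac34NK(X-Y),\qquad z_X=\bar z-\tfrac34NK(X-Y).
\]
The condition for $X$ says that $A+X+(X-Y)/\tau-K^\T z_Y$ is nonnegative and complementary to $X$. By \eqref{slack}, the primal step from $(Y,z_Y)$ produces $X$. The dual step then produces
\[
z_Y+N\big(b-K(2X-Y)\big)=z_Y-\tfrac32NK(X-Y)=z_X .
\]
By symmetry, the iteration maps $(X,z_X)$ back to $(Y,z_Y)$.
\end{proof}

\begin{theorem}\label{thm:cycle}
Let $C$ follow \eqref{model}, and let $\tau=\tau_n\in[1/n,1/2]$ be deterministic. W.h.p., PrePDHG has an orbit of period two for every $M_2\succ0$ with $b^\T M_2^{-1}b\ge48n\delta$. In particular, for every
\[
\sigma\ge24(n\tau)^{-1/(1+\alpha)},
\]
PDHG has an orbit of period two on which $\|KX^k-b\|\ge\sqrt n$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:cycle}, it suffices to prove that $m\le18n\delta$.

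Suppose that $1/\tau\le n/50$. Apply Lemma \ref{lem:pot} with $\mu=1/\tau$, and take $Z=(K^\T z-A)_+/\mu\in\mathcal B_n$. On the support of $Z$ we have $A_{ij}+\mu Z_{ij}\le\frac54t_\mu\le\frac54\sqrt2\,\delta$. The entries of $Z$ sum to $n$ and $\kappa\le3\mu/2$, so $m\le3n\delta$.

If $1/\tau>n/50$, then $\delta\ge50^{-1/2}$, and $Z=\e\e^\T/n$ gives $m\le n+\kappa\le2n+1\le18n\delta$.
\end{proof}

\begin{remark}
Theorem \ref{thm:global} needs an assumption on the data. For $C=\e\e^\T$, the solution is $Z=\e\e^\T/n$, and $(Z,Z)$ minimizes $Q$ among the pairs with $X=Y$. With $N=\sigma I$, we have $Q(2Z,0)-Q(Z,Z)=1+2/\tau-3n\sigma$. The proof of Lemma \ref{lem:cycle} then gives a cycle as soon as $\sigma>(2+\tau)/(3n\tau)$, which is exactly the boundary of \eqref{cond}.
\end{remark}

\subsection{Local Stability and Linear Convergence Rate}
\begin{theorem}\label{thm:rate}
Let $C$ follow \eqref{model}. There are absolute constants $c_1,c_2,c_3>0$ and $\rho\in(0,1)$ such that the following statements hold w.h.p.
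\begin{itemize}
\item[(a)] If $\tau>0$ and $0<\sigma\le c_1\kappa t$, then PDHG converges to a saddle point from every point in some neighbourhood of $(X^\star,z^\star)$.
\item[(b)] If $\tau=1/2$ and $\sigma=c_2t$, then every PDHG trajectory converges, and its distance to the limit is $O(\rho^k)$, with a constant that depends on the trajectory. If $X^0=X^\star$ and $z^0$ is close enough to $\mathcal Z^\star$, then $\dist(z^k,\mathcal Z^\star)\lesssim\rho^k\dist(z^0,\mathcal Z^\star)$ for all $k$.
\item[(c)] Let $\tau>0$ and $M_2\succ0$ satisfy \eqref{cond}. There are points $z^0\notin\mathcal Z^\star$, arbitrarily close to $\mathcal Z^\star$, such that PrePDHG started at $(X^\star,z^0)$ satisfies
\[
\dist(z^k,\mathcal Z^\star)\ge\tfrac12\dist(z^0,\mathcal Z^\star)\qquad\text{for all }k\le c_3n^{\alpha/(2+2\alpha)} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $\Pi$ be the orthogonal projector onto $\ran K$. For a general $M_2$, let $\sigma$ denote the largest eigenvalue of $\Pi N\Pi$. For PDHG this is the dual stepsize.

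(a) By Lemma \ref{lem:conc}, there is an absolute constant $\Gamma_3$ such that
\begin{equation}\label{restricted}
\|KY\|^2\le\Gamma_3\|Y\|^2/t\qquad\text{whenever $Y$ is supported on }H(2t).
\end{equation}
Outside $H(2t)$ we have $X^\star_{ij}=0$ and $(K^\T z^\star-A)_{ij}\le-3t/4$. So one step from any point near $(X^\star,z^\star)$ gives a matrix supported on $H(2t)$. Put $c_1=1/(4\Gamma_3)$. If $X^k$ and $X^{k+1}$ are nonnegative and supported on $H(2t)$, then \eqref{restricted}, the inequality $W_k\ge\kappa\|\Delta^k\|^2/2$ and Lemma \ref{lem:energy} give
\begin{equation}\label{descent}
V_{k+1}\le V_k-\tfrac12W_k .
\end{equation}
On $X\ge0$, the energy is continuous, and it is small only near $(X^\star,z^\star)$. By induction, a trajectory that starts close enough stays close, is supported on $H(2t)$ and satisfies \eqref{descent} for all $k\ge1$. If $X^0=X^\star$, this holds for $k=0$ too. So far the argument applies to any $M_2$ with $\sigma\le c_1\kappa t$, and to any point of $\mathcal Z^\star$ in place of $z^\star$. Convergence of PDHG now follows as in Theorem \ref{thm:global}.

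(b) Take $c_2=\min\{c_0,c_1\}$. Every trajectory converges by Theorem \ref{thm:global}. Define $V_k$ with $z^\star$ replaced by the dual limit. Then $z^k-z^\star\in\ran K$, so $\|z^k-z^\star\|=\dist(z^k,\mathcal Z^\star)$. Near the limit, \eqref{descent} holds, and $W_k$ is so small that all entries of $\hat u$ and $\hat v$ in Lemma \ref{lem:dual} are at most $t$ in modulus. That lemma then gives $\|z^k-z^\star\|^2\lesssim tW_k$. Since $\kappa=3$ and $\sigma\asymp t$, \eqref{restricted} yields
\[
V_k\le\frac2\sigma\|z^k-z^\star\|^2+2\sigma\|KE^k\|^2+3W_k\lesssim W_k .
\]
Thus $V_{k+1}\le\rho^2V_k$ for an absolute constant $\rho<1$. Also, $\|E^k\|^2\le V_k$ and $\|z^k-z^\star\|^2\lesssim\sigma V_k$. If $X^0=X^\star$, then $\sigma V_0=\|z^0-z^\star\|^2$. Both claims follow.

(c) Every $g\in\ran K$ equals $KY$ for some $Y$ with $\|Y\|^2\le\|g\|^2/n$. So \eqref{cond} implies $\sigma\le4\kappa/(3n)\le c_1\kappa t$. Take a small nonzero $g\in\ran K$ with $\Pi Ng=\sigma g$, and put $z^0=z^\star+Ng$. Then $\dist(z^0,\mathcal Z^\star)=\sigma\|g\|$, and \eqref{descent} gives $\kappa\|E^k\|^2\le V_0=\sigma\|g\|^2$. By \eqref{restricted},
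\[
\|\Pi(z^{k+1}-z^k)\|\le\sigma\|K(2E^{k+1}-E^k)\|\lesssim\sqrt{\frac\sigma{\kappa t}}\;\sigma\|g\|\lesssim\frac{\dist(z^0,\mathcal Z^\star)}{\sqrt{nt}} .
\]
The claim follows because $\dist(z^k,\mathcal Z^\star)=\|\Pi(z^k-z^\star)\|$ and $nt\asymp n^{\alpha/(1+\alpha)}$.
\end{proof}

\begin{remark}
For $\tau\in[1/n,1/2]$ we have $\kappa t/\delta\asymp\tau^{-\alpha/(1+\alpha)}$. So if $\tau_n\to0$, the interval $24\delta\le\sigma\le c_1\kappa t$ is eventually nonempty, and on it a cycle coexists with local convergence. For $\alpha=2$ and $\tau\asymp n^{-1/2}$, global convergence is lost when $\tau\sigma\|K\|^2$ has order $n^{1/3}$, while local convergence persists at least up to order $n^{2/3}$.
\end{remark}

\section{The Choice $M_2=\gamma\tau(KK^\T+\vartheta I)$}\label{S4}
On $\ran K$, the preconditioner of eBALM is within a factor of two of a multiple of the identity. One might therefore expect an analogue of Theorem \ref{thm:global}. However, Lemma \ref{lem:absorb} relies on the fact that $K^\T NK$ maps nonnegative matrices to nonnegative matrices. This fails for eBALM: excess mass in one block raises the force on the complementary block. The next theorem turns this into divergence.

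\begin{theorem}\label{thm:ebalm}
Let $n$ be even, $C\in\R^{n\times n}$, $\tau>0$ and $0<\vartheta\le1/10$. If $\gamma^{-1}\ge60(1+\tau)$, then there is a nonempty open set of starting points from which eBALM satisfies $\|X^k\|\ge20^k$ for all $k\ge1$.
\end{theorem}
\begin{proof}
Put
\[
\nu=\frac n{2n+\vartheta}\in[0.48,0.5],\qquad G=\frac n{\gamma(1+\tau)(n+\vartheta)}\ge57 .
\]
Let $\overline X$ be the mean of all entries of $X$. The eigenvalues of $KK^\T$ give $K^\T NK=\kappa G\,\mathcal T$, where
\[
(\mathcal TX)_{ij}=\frac1n\sum_{j'}X_{ij'}+\frac1n\sum_{i'}X_{i'j}-2\nu\overline X .
\]
Summing the dual steps in \eqref{it}, we get, for $k\ge1$,
\begin{equation}\label{force}
\frac{P^k}\kappa=-2G\,\mathcal TX^k+R^k,\qquad R^k=R^0+\frac{2(1-\nu)kG}n\,\e\e^\T-G\sum_{l=1}^{k-1}\mathcal TX^l,
\end{equation}
where $R^0=P^0/\kappa+G\,\mathcal TX^0$.

Let $I_k=\{1,\dots,n/2\}$ for odd $k$, and let $I_k$ be the complementary set for even $k$. We will find numbers $m_k$, with $m_1\ge1000$ and $m_{k+1}\ge20m_k$, such that
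\begin{equation}\label{block}
m_k\le X^k_{ij}\le\tfrac32m_k\ \text{ on }I_k\times I_k,\qquad X^k_{ij}=0\ \text{ elsewhere}.
\end{equation}
This implies the theorem.

Let $\zeta\in\R^n$ equal $1/2$ on $I_1$ and $-1$ on $I_2$. Take $X^0=0$, $z^0=\kappa a(\zeta,\zeta)$ and $m_1=4a/5$. If $a$ is large, then $m_1\ge1000$, \eqref{block} holds for $k=1$, and $\|R^0\|_\infty\le3m_1$. These properties persist on a neighbourhood of this starting point.

Suppose that $m_1,\dots,m_k$ have been found. Then $\|\mathcal TX^l\|_\infty\le\frac32m_l$ for $1\le l\le k$, and hence
\[
\|R^k\|_\infty\le3m_1+kG+\frac32G\sum_{l=1}^{k-1}m_l\le0.09\,Gm_k .
\]
Indeed, relative to $Gm_k$, the three terms are at most $0.053$, $0.001$ and $0$ when $k=1$, and at most $0.003$, $0.001$ and $0.079$ when $k\ge2$.

We have $m_k/4\le\overline{X^k}\le3m_k/8$. If $i\in I_k$ or $j\in I_k$, then $(\mathcal TX^k)_{ij}\ge m_k/2-3m_k/8=m_k/8$. By \eqref{force},
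\[
\theta X^k_{ij}+P^k_{ij}/\kappa\le(1.5-0.25G+0.09G)m_k<0,
\]
so $X^{k+1}_{ij}=0$. On $I_{k+1}\times I_{k+1}$, the matrix $X^k$ vanishes, and $-2G\,\mathcal TX^k$ equals the constant
\[
a_k=4\nu G\,\overline{X^k}\ge0.48\,Gm_k .
\]
Since $\|R^k\|_\infty\le a_k/5$, the entries of $X^{k+1}$ on this block lie in $[4a_k/5,6a_k/5]$. Thus \eqref{block} holds for $k+1$ with $m_{k+1}=4a_k/5\ge20m_k$.
\end{proof}

\begin{remark}
The ratio of $60(1+\tau)$ to the certified stepsize $\frac43(1+\tau/2)$ is less than $90$. The experiments in \cite{MCJH} use even $n$ and $\vartheta=10^{-4}$, so the theorem covers all of their instances of \eqref{P}.
\end{remark}

\section{Conclusions}\label{S5}
For the random projection problems \eqref{model} and $\tau\in[1/n,1/2]$, the largest dual stepsize for which PDHG converges globally has order $(n\tau)^{-1/(1+\alpha)}$ with high probability. On the benchmark of \cite{MCJH}, this is the cube root of the order certified by the $4/3$ condition. For eBALM with even $n$ and small $\vartheta$, the certified stepsize is already within a constant factor of the limit, whatever the data.

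The constants were not optimized and the probabilistic statements are asymptotic, so they do not certify a particular stepsize at a given $n$. We also do not bound the number of iterations before the linear rate sets in, or show that the cycles attract other trajectories. It remains open whether the limit for PDHG has a sharp constant, and whether that constant is determined by the first orbit of period two.

\end{document}
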